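\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\title{A Short Proof of the Approximation Rates of Third-Order Federated Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A single-round federated estimator can be built by replacing local objectives with their Taylor polynomials. Zhang showed that cubic polynomials recover the pooled-data estimator to third order in the dispersion of the expansion points, and that a calibration step improves this to fourth order. We derive both results from one elementary stability lemma and one Taylor inequality. Existence and rate come from the same estimate, and the curvature of the approximating criteria is never examined. The argument treats both coordination schemes and every polynomial degree at once, and it allows calibration to start from a cruder estimator.
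\end{abstract}

\section{Introduction}

When the records needed for a study are held by institutions that may not share them, the analysis has to be assembled from summaries. Each exchange of summaries can require its own review, so methods that finish after one exchange are of particular interest. Such a method is naturally judged by its distance from the estimator that the combined records would have produced.

Taylor approximation supplies many of these methods. Low-order expansions underlie aggregated estimating equations~\cite{linxi}, surrogate likelihoods~\cite{jordan}, and Bayesian federated inference~\cite{jonker}. Chen, Wang, and Wu~\cite{cww}, as described in~\cite{zhang}, maximize a quadratic surrogate and then calibrate the result using third derivatives. Montagnani, Coolen, and Jonker~\cite{montagnani} propose a cubic surrogate and assess it by simulation. Zhang~\cite{zhang}, building on the tractability of local cubic optimization~\cite{ahmadi}, makes both the surrogate and the calibration cubic. His main theorems concern the largest distance $d_N$ from an expansion point to the pooled estimator. They show that the surrogate estimator is within $O_P(d_N^3)$ of the pooled estimator and that the calibrated estimator is within $O_P(d_N^4)$.

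The only proof of these theorems that we know is the one in~\cite{zhang}. It takes the two estimators and the two coordination schemes in turn. In each case it shows that the approximating criterion is locally strongly concave and obtains a local maximizer by comparing values on the boundary of a ball. It then finds the rate by expanding an estimating equation and inverting an averaged Hessian. For the calibrated estimator, this requires a long tensor expansion.

In this work, we replace these steps with a single comparison of gradients. Maximize an approximating criterion over a small ball centered at the pooled estimator. At the maximizer, its gradient cannot point toward the center, whereas the pooled gradient points toward the center with a strength proportional to the distance. That distance is therefore controlled by the difference of the two gradients, which is a Taylor remainder. The resulting bound is the rate, and it also places the maximizer in the interior of the ball.

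The ingredients are not new. The comparison is a variant of the classical stability estimate for perturbed optimization problems~\cite[Proposition~4.32]{bonnans}. Our uniqueness argument restricts a cubic to a line, as in~\cite[Section~3.1]{ahmadi}. Zhang~\cite{zhang} already notes that the calibration score is a gradient of quartic Taylor polynomials, and in his existence step he bounds the gradient of the calibration criterion at the pooled estimator. We use such a bound on the whole ball, after which nothing else is needed.

Our main contribution is this shorter proof. It has two by-products. First, it applies to every degree $r\ge2$, so it covers the quadratic rates of~\cite{cww} and the higher degrees suggested in the conclusion of~\cite{zhang}. Second, it shows that cubic calibration attains the same fourth-order rate when started from the quadratic surrogate.

Section~\ref{sec:prelim} defines the estimators, Section~\ref{sec:theory} states the conditions and results, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{sec:proofs}.

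\section{Preliminaries}
\label{sec:prelim}

\subsection{Federated setting}

There are $K$ sites, where $K$ may grow with the total sample size $N=\sum_k n_k$. Site $k$ holds $n_k$ observations and a criterion $M_k$ on $\Theta\subseteq\mathbb R^p$, from which any nuisance parameter has been profiled out. The true parameter $\theta_0$ is an interior point of $\Theta$. The pooled estimator $\widehat\theta_N$ maximizes $M_N=\sum_k M_k$. Norms are Euclidean for vectors and are the induced operator norms for matrices and tensors.

We write
\[
T_r[g;a](\theta)=\sum_{j=1}^r\frac1{j!}D^jg(a)\bigl[(\theta-a)^{\otimes j}\bigr]
\]
for the degree-$r$ Taylor polynomial of $g$ at $a$, without its constant term.

A coordination scheme $A\in\{L,C\}$ specifies a set $\mathcal K_A$ of sites to be approximated and an expansion point $\widetilde\theta_k^A$ for each of them. With a central server, $\mathcal K_C=\{1,\ldots,K\}$ and $\widetilde\theta_k^C$ maximizes $M_k$. With a leading site, $\mathcal K_L=\{2,\ldots,K\}$ and $\widetilde\theta_k^L$ maximizes the mini-pooled criterion $M_k+T_2[M_1;\widetilde\theta_1^C]$. The dispersion of these points is
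\[
d_N=\max_{A\in\{L,C\}}\ \max_{k\in\mathcal K_A}\bigl\|\widetilde\theta_k^A-\widehat\theta_N\bigr\|.
\]

\subsection{Surrogate and calibration criteria}

The degree-$r$ surrogate criterion is
\begin{equation}
\label{eq:surrogate}
M_{N,r}^A=\sum_{k\notin\mathcal K_A}M_k+\sum_{k\in\mathcal K_A}T_r[M_k;\widetilde\theta_k^A].
\end{equation}
To calibrate at a point $z$, the coordinator forms, for $1\le q\le r$, the updated derivatives
\[
\widehat D^{(q)}=\sum_{k\notin\mathcal K_A}D^qM_k(z)+\sum_{k\in\mathcal K_A}\sum_{j=0}^{r+1-q}\frac1{j!}D^{q+j}M_k(\widetilde\theta_k^A)\bigl[(z-\widetilde\theta_k^A)^{\otimes j}\bigr],
\]
and the calibration criterion $\Psi_{N,r}^A(\theta;z)=\sum_{q=1}^r\widehat D^{(q)}[(\theta-z)^{\otimes q}]/q!$. The sum over $j$ is the $q$th derivative of $T_{r+1}[M_k;\widetilde\theta_k^A]$ at $z$. Hence $\widehat D^{(q)}=D^qM_{N,r+1}^A(z)$, and
\begin{equation}
\label{eq:identity}
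\Psi_{N,r}^A(\,\cdot\,;z)=T_r\bigl[M_{N,r+1}^A;z\bigr].
\end{equation}
In words, the calibration criterion is a Taylor polynomial of the next surrogate.

These criteria need not be bounded above, so the estimators are defined by local maximization. A local maximizer is \emph{statistically relevant} if it is defined with probability tending to one and is consistent for $\theta_0$. The surrogate estimator $\check\theta_{N,r}^A$ is such a maximizer of $M_{N,r}^A$. The calibrated estimator $\widehat\theta_{N,r}^A$ is such a maximizer of $\Psi_{N,r}^A(\,\cdot\,;\check\theta_{N,r}^A)$.

\section{Statistical Theory}
\label{sec:theory}

\subsection{Approximation to the pooled estimator}

Of Conditions C1--C6 in~\cite{zhang}, we need only the following parts, for which we keep the original labels.

\begin{description}
\item[C3.] The local information matrices $\widetilde I_k$ satisfy $\widetilde I_k\succeq2\mu I$ for a constant $\mu>0$ that does not depend on $k$ or $N$.

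\item[C4($m$).] Each $M_k$ is almost surely $m$ times continuously differentiable, and
\[
\max_k\bigl\|\nabla^2M_k(\theta_0)/n_k+\widetilde I_k\bigr\|=o_P(1),
\qquad
\Lambda_N:=\max_{3\le j\le m}\max_k\sup_{\theta\in\Theta}\frac{\|D^jM_k(\theta)\|}{n_k}=O_P(1).
\]

\item[C5.] The pooled estimator is consistent: $\widehat\theta_N-\theta_0=o_P(1)$.
\end{description}

The proofs in~\cite{zhang} also rest on the localization $d_N=o_P(N^{-1/4})$, which is imported from~\cite{cww} under that work's restrictions on the growth of $K$. We make this input explicit and weaken it to $d_N=o_P(1)$. Section~\ref{subsec:localization} shows that it cannot be omitted and gives a direct way to verify it.

\begin{theorem}[Surrogate approximation]
\label{thm:surrogate}
Let $r\ge2$ and $A\in\{L,C\}$. Assume C3, C4($r+1$), C5, and $d_N=o_P(1)$. Then $M_{N,r}^A$ has a statistically relevant local maximizer, and every such maximizer satisfies
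\[
\check\theta_{N,r}^A-\widehat\theta_N=O_P(d_N^r).
\]
\end{theorem}

\begin{theorem}[Calibrated approximation]
\label{thm:calibrated}
Assume in addition C4($r+2$), and let $z_N$ be any consistent estimator of $\theta_0$. Then $\Psi_{N,r}^A(\,\cdot\,;z_N)$ has a statistically relevant local maximizer, and every such maximizer is within $O_P(d_N^{r+1}+\|z_N-\widehat\theta_N\|^r)$ of $\widehat\theta_N$. In particular,
\[
\widehat\theta_{N,r}^A-\widehat\theta_N=O_P(d_N^{r+1}).
\]
If $r\le3$, then with probability tending to one, $\Psi_{N,r}^A(\,\cdot\,;z_N)$ and $M_{N,r}^C$ each have exactly one local maximizer in $\mathbb R^p$.
\end{theorem}

Taking $r=3$ gives Theorems~4.2 and~4.3 of~\cite{zhang}, with the same four and five derivatives, respectively. The last assertion means that any method that finds a local maximizer of these cubics finds the statistically relevant one. Both theorems are proved in Appendix~\ref{sec:proofs}, by applying one Taylor inequality to the local criteria and then, through~\eqref{eq:identity}, to the surrogate itself.

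Substituting a rate for $d_N$ and applying Slutsky's lemma gives Corollary~4.4 of~\cite{zhang}.

\begin{cor}[Rates in the sample size]
\label{cor:rates}
Assume C3, C4(5), C5, and $d_N=o_P(N^{-1/4})$. For $A\in\{L,C\}$,
\[
\check\theta_{N,3}^A-\widehat\theta_N=o_P(N^{-3/4}),
\qquad
\widehat\theta_{N,3}^A-\widehat\theta_N=o_P(N^{-1}).
\]
Both estimators therefore share any limiting distribution of $\sqrt N(\widehat\theta_N-\theta_0)$ after the same centering and scaling.
\end{cor}

Table~\ref{tab:rates} lists the quadratic and cubic cases. Its last row takes $r=3$ and $z_N=\check\theta_{N,2}^A$ in Theorem~\ref{thm:calibrated}, so that the starting point contributes only $O_P(d_N^6)$. This agrees with the experiments in~\cite{zhang}, where cubic calibration performs about equally well from either surrogate.

\begin{table}[ht]
\centering
\small
\begin{tabular}{llcc}
\toprule
Surrogate & Calibration & Error & Error if $d_N=o_P(N^{-1/4})$\\
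\midrule
Quadratic & None & $O_P(d_N^2)$ & $o_P(N^{-1/2})$\\
Quadratic & Quadratic & $O_P(d_N^3)$ & $o_P(N^{-3/4})$\\
Cubic & None & $O_P(d_N^3)$ & $o_P(N^{-3/4})$\\
Cubic & Cubic & $O_P(d_N^4)$ & $o_P(N^{-1})$\\
Quadratic & Cubic & $O_P(d_N^4)$ & $o_P(N^{-1})$\\
\bottomrule
\end{tabular}
\caption{Distances to the pooled estimator given by Theorems~\ref{thm:surrogate} and~\ref{thm:calibrated}.}
\label{tab:rates}
\end{table}

\subsection{Localization of the expansion points}
\label{subsec:localization}

Conditions C3--C5 alone do not guarantee that a cubic surrogate has a local maximizer. Take $n_k=1$, $\Theta=[-3,3]$, and $M_k(\theta)=X_k\theta-e^\theta$, where the $X_k$ are independent and equal $e^{\pm2}$ with probabilities proportional to $e^{\mp2}$. The three conditions hold with $\theta_0=-\log\cosh2$. The local estimators are $\log X_k$, and
\[
(M_{N,3}^C)'(\theta)=-\frac12\sum_kX_k\bigl\{(\theta+1-\log X_k)^2-1\bigr\}.
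\]
The variance of the values $\log X_k$ under weights proportional to $X_k$ tends to $4$. Once it exceeds $1$, this derivative has no zero.

We do not rederive the localization result of~\cite{cww} from its semiparametric assumptions. The lemma behind our theorems does, however, reduce localization to a bound on the local scores,
\[
s_N=\max_k\|\nabla M_k(\theta_0)\|/n_k.
\]

\begin{prop}[Localization]
\label{prop:localization}
Assume C3, C4(3), C5, and $s_N=o_P(1)$. With probability tending to one, the local and mini-pooled criteria have local maximizers which, used as expansion points, give $d_N=O_P(s_N)$. These are the global maximizers if $\Theta$ is convex and the $M_k$ are concave, or if the global maximizers are consistent uniformly in $k$.
\end{prop}

Concavity holds in logistic and Cox regression. If $E\|\nabla M_k(\theta_0)\|^2\le Cn_k$ and $n_k\ge cN/K$ for all $k$, then $Es_N^2\le\sum_kC/n_k=O(K^2/N)$. In that case $K=o(N^{1/2})$ supplies the localization needed for the theorems, and $K=o(N^{1/4})$ supplies that needed for the corollary.

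\section{Conclusion}
\label{sec:conclusion}

The accuracy of single-round surrogate and calibrated estimators follows from the curvature of the pooled criterion and the size of a Taylor remainder. The possible nonconcavity of a cubic plays no part in the analysis, and higher degrees add no difficulty to it. What does change beyond degree three is computation, since finding a local maximizer of a polynomial then becomes NP-hard in general~\cite{ahmadi}.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{A Stability Lemma}

\begin{lem}
\label{lem:stability}
Let $B$ be the closed ball with center $x$ and radius $\rho$. Let $f$ and $F$ be twice continuously differentiable near $B$, with $\nabla f(x)=0$ and $\nabla^2f\preceq-\mu I$ on $B$. Suppose that, for some $0\le\varepsilon<\mu\rho/2$,
\[
\|\nabla F(y)-\nabla f(y)\|\le\frac\mu2\|y-x\|+\varepsilon
\qquad\text{for all }y\in B.
\]
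Then $F$ has a local maximizer in the interior of $B$, and every stationary point of $F$ in $B$ is within $2\varepsilon/\mu$ of $x$. If $F$ is a polynomial of degree at most three, it has only one local maximizer in $\mathbb R^p$.
\end{lem}

\begin{proof}
Let $y\in B$ be either a stationary point of $F$ or a maximizer of $F$ over $B$, and put $t=\|y-x\|$. In both cases $\nabla F(y)^\top(y-x)\ge0$, since otherwise a small step toward $x$ would increase $F$. The assumptions on $f$ give $\nabla f(y)^\top(y-x)\le-\mu t^2$. Subtracting,
\[
\mu t^2\le\{\nabla F(y)-\nabla f(y)\}^\top(y-x)\le\frac\mu2t^2+\varepsilon t,
\]
so $t\le2\varepsilon/\mu<\rho$. A maximizer $y$ over $B$ exists by compactness. We have just shown that it is interior, so it is a local maximizer.

Suppose $F$ has degree at most three and has a second local maximizer $y'\ne y$. A univariate polynomial of degree at most three with two local maximizers is constant, so $F$ is constant on the line through $y$ and $y'$. This line meets the boundary of $B$ at another maximizer over $B$, which we have shown to be impossible.
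\end{proof}

\subsection{Rate for the Surrogate Estimator}
\label{subsec:proof-surrogate}

Choose positive constants $\rho_N\to0$ with $P(d_N\le\rho_N)\to1$, and let $B$ be the closed ball of radius $\rho_N$ about $x=\widehat\theta_N$. If $\rho_N$ decreases slowly enough, $B$ also contains any given consistent estimator with probability tending to one. For both theorems, it therefore suffices to find a local maximizer in $B$ and to bound all stationary points in $B$.

By C4 and C5,
\begin{equation}
\label{eq:curvature}
\max_k\sup_{y\in B}\bigl\|\nabla^2M_k(y)/n_k+\widetilde I_k\bigr\|
\le o_P(1)+\Lambda_N\bigl(\rho_N+\|x-\theta_0\|\bigr)=o_P(1).
\end{equation}
Together with C3, this shows that, with probability tending to one, $B$ lies in the interior of $\Theta$ and
\[
\nabla^2M_k/n_k\preceq-\mu I\ \text{ on $B$ for all $k$},
\qquad d_N\le\rho_N\le1,
\qquad 4\Lambda_N\rho_N<\mu.
\]
The rest of the argument is deterministic and takes place on this event. There, $f=M_N/N$ satisfies the assumptions of Lemma~\ref{lem:stability}.

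Let $j\ge2$, and suppose that $\|D^{j+1}g\|\le\Lambda_N$ on $B$. For $a,y\in B$ and $t=\|y-x\|$, Taylor's theorem applied to $\nabla g$ gives
\begin{equation}
\label{eq:taylor}
\|\nabla T_j[g;a](y)-\nabla g(y)\|
\le\frac{\Lambda_N}{j!}\bigl(t+\|a-x\|\bigr)^j
\le\frac\mu4t+\Lambda_N\|a-x\|^j.
\end{equation}
The second step uses $(u+v)^j\le2^{j-1}(u^j+v^j)\le j!\,(u^j+v^j)$ and $\Lambda_Nt^j\le\Lambda_N\rho_Nt\le\mu t/4$.

\begin{proof}[Proof of Theorem~\ref{thm:surrogate}]
Write $S_r=M_{N,r}^A/N$. Apply~\eqref{eq:taylor} with $j=r$, $g=M_k/n_k$, and $a=\widetilde\theta_k^A$, and sum over $k\in\mathcal K_A$ with weights $n_k/N$. This gives
\begin{equation}
\label{eq:surrogate-gradient}
\|\nabla S_r(y)-\nabla f(y)\|\le\frac\mu4t+\Lambda_Nd_N^r
\qquad(y\in B).
\end{equation}
Since $\Lambda_Nd_N^r\le\Lambda_N\rho_N^2<\mu\rho_N/2$, Lemma~\ref{lem:stability} applies to $F=S_r$. Thus $S_r$ has a local maximizer in $B$, and all of its stationary points in $B$ are within $(2\Lambda_N/\mu)\,d_N^r=O_P(d_N^r)$ of $\widehat\theta_N$.
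\end{proof}

\subsection{Rate for the Calibrated Estimator}

\begin{proof}[Proof of Theorem~\ref{thm:calibrated}]
Work on the same event, with $\rho_N$ chosen so that we may also assume $z_N\in B$. By~\eqref{eq:identity}, the normalized calibration criterion is $F=T_r[S_{r+1};z_N]$. On $B$, the derivative $D^{r+1}S_{r+1}$ is a weighted average of values of $D^{r+1}M_k/n_k$, so its norm is at most $\Lambda_N$. Adding~\eqref{eq:taylor}, with $j=r$, $g=S_{r+1}$, and $a=z_N$, to~\eqref{eq:surrogate-gradient} in degree $r+1$ gives
\[
\|\nabla F(y)-\nabla f(y)\|\le\frac\mu2t+\varepsilon,
\qquad
\varepsilon=\Lambda_N\bigl(d_N^{r+1}+\|z_N-\widehat\theta_N\|^r\bigr).
\]
Since $\varepsilon\le2\Lambda_N\rho_N^2<\mu\rho_N/2$, Lemma~\ref{lem:stability} gives a local maximizer in $B$ and the stated bound. For $z_N=\check\theta_{N,r}^A$, Theorem~\ref{thm:surrogate} shows that the second term in $\varepsilon$ is $O_P(d_N^{r^2})$, and $r^2\ge r+1$. When $r\le3$, both $F$ and $M_{N,r}^C$ are polynomials of degree at most three, so uniqueness follows from the last part of the lemma.
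\end{proof}

\subsection{Rate for the Expansion Points}

This subsection is not used in the proofs of the two theorems.

\begin{proof}[Proof of Proposition~\ref{prop:localization}]
Choose $\rho_N\to0$ with $s_N+\|\widehat\theta_N-\theta_0\|=o_P(\rho_N)$, and now let $B$ be the ball of radius $\rho_N$ about $\theta_0$. As in~\eqref{eq:curvature}, $\nabla^2M_k/n_k\preceq-\mu I$ on $B$ for all $k$, with probability tending to one.

Suppose that $\nabla^2G\preceq-\mu I$ on $B$ and $\|\nabla G(\theta_0)\|<\mu\rho_N/2$. Apply Lemma~\ref{lem:stability} with $F=G$ and $f(y)=G(y)-\nabla G(\theta_0)^\top y$. It shows that $G$ has a local maximizer within $2\|\nabla G(\theta_0)\|/\mu$ of $\theta_0$. By strict concavity, this is the only stationary point of $G$ in $B$.

Taking $G=M_N/N$ and $G=M_k/n_k$ places $\widehat\theta_N$ and every $\widetilde\theta_k^C$ within $2s_N/\mu$ of $\theta_0$. The normalized mini-pooled criterion $G=(M_k+T_2[M_1;\widetilde\theta_1^C])/(n_k+n_1)$ has the same curvature bound, and Taylor's theorem gives
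\[
\|\nabla G(\theta_0)\|\le s_N+\frac{\Lambda_N}2\Bigl(\frac{2s_N}\mu\Bigr)^2=O_P(s_N)
\]
uniformly in $k$. Hence $\max_k\|\widetilde\theta_k^L-\theta_0\|=O_P(s_N)$, and $d_N=O_P(s_N)$.

Finally, a strict local maximizer of a concave function on a convex set is its unique global maximizer. If instead the global maximizers are uniformly consistent, then for $\rho_N$ decreasing slowly enough they are stationary points in $B$ with probability tending to one, and so they coincide with the points just found.
\end{proof}

\end{document}
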